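\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}\nolimits}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Uni}{\mathrm{Uni}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\eps}{\varepsilon}
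\def\wt{\widetilde}

\title{Replicable Bandits without a Model:\\ The Optimal Regret Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm is $\rho$-replicable if two executions with the same seed and independent rewards play the same sequence of actions with probability at least $1-\rho$. Such algorithms have been designed one reward model at a time, and for the standard models they retain the usual dependence of the regret on the horizon $T$. We determine what happens in general. We give an efficient black-box reduction that makes \emph{any} stochastic bandit algorithm $\rho$-replicable in \emph{every} environment. Its only inputs are the algorithm, $T$ and $\rho$. On each instance where the original algorithm has, with high probability, regret at most $\eps n+B$ at all times $n$, the new one has regret $\wt O(\eps T+B^3/\rho^2)$. Thus polylogarithmic regret stays polylogarithmic, and regret $T^{\alpha}$ becomes $T^{3\alpha/(1+2\alpha)}$. For every $\alpha\in(0,1)$ we prove a lower bound, valid for all replicable algorithms, that matches in both $T$ and $\rho$ up to logarithmic factors. In particular, every reward class with regret $\wt O(\sqrt T)$ admits replicable regret $\wt O(T^{3/4}/\sqrt\rho)$, and some such class admits nothing better.
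\end{abstract}

\section{Introduction}

An adaptive experiment is hard to repeat. A little noise in the first observations changes what is tried next, and soon two laboratories that follow the same protocol are running different experiments. Building on the notion of replicable learning of Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS}, Esfandiari, Kalavasis, Karbasi, Krause, Mirrokni and Velegkas \cite{EKK} asked whether a bandit algorithm can avoid this and still have small regret. They showed that it can for multi-armed and linear bandits, with almost no loss in the dependence on the horizon. Their algorithms, and the later ones \cite{KIYK,DGSB,DB}, use the structure of the model to get by with a small number of estimates, each of which is then made replicable. It has remained unclear whether their conclusion reflects a property of bandit problems or only of these models.

We study the general stochastic bandit problem. There is an arbitrary set $\calA$ of actions. An \emph{environment} assigns to each $a\in\calA$ a $1$-subgaussian reward distribution with mean $f(a)\in[0,1]$. In round $t=1,\dots,T$ the algorithm chooses $a_t$, using its past observations and an internal random seed, and receives an independent reward from the distribution of $a_t$. The regret after $n$ rounds is
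\[
R_n=\sum_{t=1}^n\big(f^\star-f(a_t)\big),\qquad f^\star=\sup_{a\in\calA}f(a).
\]
A \emph{class} $\calF$ is any set of mean functions, such as the linear, Lipschitz or concave ones.

\begin{definition}[Replicable Bandit Algorithm \cite{EKK}]
An algorithm is $\rho$-replicable in an environment if two executions that share the seed and receive independent rewards satisfy
\[
\Pr\Big[\big(a^{(1)}_1,\dots,a^{(1)}_T\big)=\big(a^{(2)}_1,\dots,a^{(2)}_T\big)\Big]\ge 1-\rho .
\]
It is $\rho$-replicable if this holds in every environment.
\end{definition}

In full generality, the question raised in \cite{EKK} is the following.
\begin{center}
\emph{If a bandit problem can be solved with a given regret, with what regret can it be solved replicably?}
\end{center}
We answer it up to logarithmic factors; see Table~\ref{tab:results}. One reduction works for all algorithms. It knows neither the class nor the regret of the algorithm it is given, and it adapts to the performance of that algorithm on each instance. In the worst case over classes it cannot be improved, even by algorithms that know the class and are only required to be replicable inside it. To our knowledge, this is also the first proof that replicability can change the exponent of $T$ in the minimax regret of a stochastic bandit problem.

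\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|l|}
\hline
\multicolumn{4}{|c|}{\texttt{Summary of Results}}\\ \hline
\texttt{Regret at time $n$} & \texttt{Replicable regret} & \texttt{Upper bound} & \texttt{Lower bound}\\ \hline
$\eps n+B$ & $\eps T+B^3/\rho^2$ & Theorem~\ref{thm:main} & Theorem~\ref{thm:lower}(a)\\ \hline
$n^\alpha$, $0<\alpha<1$ & $T^{\frac{3\alpha}{1+2\alpha}}\,\rho^{-\frac{2(1-\alpha)}{1+2\alpha}}$ & Corollary~\ref{cor:rate} & Theorem~\ref{thm:lower}(b)\\ \hline
$\sqrt n$ & $T^{3/4}/\sqrt\rho$ & Corollary~\ref{cor:rate} & Theorem~\ref{thm:lower}(b)\\ \hline
$\polylog(T)$ & $\polylog(T)/\rho^2$ & Theorem~\ref{thm:main} & Theorem~\ref{thm:lower}(a)\\ \hline
\end{tabular}
\caption{The worst-case price of replicability, up to logarithmic factors and the trivial cap $T$. Throughout, $\wt O$ and $\wt\Omega$ hide powers of $\log(2T/\rho)$. In statements about a fixed class, they may also hide constants that depend on the class.}
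\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph{Replicable Bandits.}
For $K$ arms, the gap-dependent bound of \cite{EKK} exceeds the classical one by a factor $K^2/\rho^2$. Komiyama et al.\ \cite{KIYK} separated this factor from the leading $\log T$ term and proved a two-arm lower bound. Deb and Banerjee \cite{DB} showed that the worst-case factor is $K/\rho^2$, up to logarithms. For $d$-dimensional linear bandits, Deb et al.\ \cite{DGSB} improved the $\wt O(d^4\sqrt T/\rho^2)$ bound of \cite{EKK} to $\wt O(d^3\sqrt T/\rho)$ and extended it to generalized linear models. Constrained and dueling bandits are treated in \cite{BGSCM,DSGSB}. All these guarantees depend on the number of arms or on a dimension. Ours depends only on the regret, and it does not replace the sharper bounds available in those models.

\paragraph{General Transformations and Lower Bounds.}
Randomized rounding makes statistical queries replicable \cite{ILPS}, and correlated sampling makes the output of a differentially private algorithm replicable \cite{BGH}. The second technique synchronizes a final output computed from a sample. It does not synchronize the choice of the data. Banihashem et al.\ \cite{BBEGH} proved that $k$ adaptively posed problems have a replicability overhead of $k^2$, because the chances of disagreement in different rounds add up. Our lower bound uses this idea, together with the coin argument of \cite{ILPS} and the isoperimetric viewpoint of \cite{HIKLY}. The additional difficulty is that a bandit algorithm never has to commit to an answer: it can try many of them and return to earlier problems.

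\paragraph{Interactive Compression and Speculative Sampling.}
Sampling a path in a tree by proposing long blocks and correcting them by rejection is a technique of Barak, Braverman, Chen and Rao \cite{BBCR}. Braverman and Mao \cite{BM} simulate a noisy channel recursively through slightly less noisy ones, and our ladder of scales is in the same spirit. Related ideas appear in speculative sampling \cite{Anari,DMS}. What we need, and prove, is a different property: the entire sequence of queries, rejected blocks included, is stable under perturbations of the transition probabilities.

\section{Simulation and Replicability}
\label{sec:warmup}

We will run the given algorithm $\A$ on simulated rewards that are identical in the two executions. The \emph{binary environment} of $f$ pays $2x-\frac12$ for action $a$, where $x\sim\Ber(\frac14+\frac12f(a))$. This reward has mean $f(a)$ and is $1$-subgaussian, so any guarantee of $\A$ under subgaussian noise applies to it.

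\begin{definition}[Regret Profile]
Let $\eps\ge0$, $B\ge1$ and $\beta\in[0,1]$. The algorithm $\A$ has profile $(\eps,B,\beta)$ at $f$ if, in the binary environment of $f$, with probability at least $1-\beta$ it satisfies $R_n\le\eps n+B$ for all $n\le T$.
\end{definition}

Once its seed is fixed, the first $n$ steps of $\A$ form a binary tree. A \emph{node} $w\in\{0,1\}^{<n}$ is a sequence of past bits $x$, and $a(w)$ is the action that $\A$ takes after seeing it. The \emph{ancestors} of $w$ are its proper prefixes. In the binary environment, the bit drawn at $w$ has mean
\[
\mu(w)=\tfrac14+\tfrac12 f(a(w)).
\]
We put $\mu^\star=\frac14+\frac12f^\star$. The \emph{rescaled average} of some real rewards with average $\bar r$ is $\frac14+\frac12\bar r$, clipped to $[\frac14,\frac34]$. The following two warm-ups are informal and are not used in the proofs.

\subsection{Warm-up I: One Reward at a Time}

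At node $w$, pull $a(w)$ for $m$ rounds, compute the rescaled average $y$, and give $\A$ the bit $\one\{V<y\}$, where $V$ is a shared uniform variable. Two executions disagree on this bit with probability about $1/\sqrt m$. For $n$ steps we therefore need $m\approx n^2/\rho^2$. Since $T=nm$, at constant $\rho$ this turns regret $\sqrt n$ into $T^{5/6}$, and logarithmic regret into about $T^{2/3}$. The lower bound of \cite{BBEGH} suggests that $n$ adaptive bits cannot be synchronized more cheaply in general.

\subsection{Warm-up II: Small Regret Makes Rewards Predictable}

The bits seen by a good algorithm are special, since most of their means are close to the single number $\mu^\star$. Suppose that we know $\mu^\star$ and that all gaps are about $\Delta$, so that the regret is $B\approx n\Delta$. We can \emph{guess} a block of $1/\Delta^2$ bits from $\Ber(\mu^\star)$ using the shared seed, pull the actions that $\A$ takes along the guess, and accept or reject the block according to its estimated likelihood ratio. This ratio is typically of constant order, and its estimation error is about $1/(\Delta\sqrt m)$. There are $n\Delta^2$ blocks, so the executions disagree with probability about $n\Delta/\sqrt m=B/\sqrt m$. Hence $m\approx B^2/\rho^2$ suffices, and the regret becomes $mB\approx B^3/\rho^2$.

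Two obstacles remain. Gaps of all sizes are interleaved in an order that depends on the guessed bits, and sorting the steps by gap would itself require too many replicable decisions. Moreover, $\mu^\star$ and $B$ are unknown, and the executions must agree even when $\A$ performs badly. Sections~\ref{sec:sampler} and~\ref{sec:reduction} deal with these in turn.

\section{Replicable Sampling on a Tree}
\label{sec:sampler}

A \emph{drift} is a function $p:\{0,1\}^{<n}\to[\frac14,\frac34]$. It defines a random path by $w_1=\emptyset$, $x_t\sim\Ber(p(w_t))$ and $w_{t+1}=w_tx_t$. Let $P$ be the law of the path and $P(w)$ the probability that it passes through $w$. For a function $g\ge0$ on nodes, write
\[
\|g\|_1=\sum_wP(w)g(w),\qquad \|g\|_2^2=\sum_wP(w)g(w)^2,\qquad \|g\|_\infty=\max_w g(w).
\]
Our sampler has query access to $p$. It is given a \emph{reference} $v\in[\frac14,\frac34]$ and an error parameter $\delta\in(0,1)$.

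\paragraph{The Ladder.}
Let $\Pi_\tau(y)$ be the point of $[y-\tau,y+\tau]$ closest to $v$. This is a $1$-Lipschitz function of $y$. Set
\[
L=\lceil\log_2n\rceil+1,\qquad \eta=1/L,\qquad \omega=2L\log(16Ln^2/\delta).
\]
Let $\tau_\ell=2^{-\ell}/(4\omega)$ for $0\le\ell<L$, and $\tau_L=0$. Define
\[
u(w)=|p(w)-v|,\qquad p_\ell(w)=\Pi_{\tau_\ell}(p(w)),\qquad q_\ell(w)=\frac{\min\{u(w),\tau_{\ell-1}\}^2}{\tau_0^2},
\]
where $0\le\ell\le L$ for $p_\ell$ and $1\le\ell\le L$ for $q_\ell$. Thus $p_\ell$ ignores deviations from $v$ smaller than $\tau_\ell$, and $p_L=p$. Also $1\ge q_1\ge\dots\ge q_L$. We obtain samples for $p_\ell$ from samples for $p_{\ell-1}$ by rejecting blocks.

\paragraph{The Blocks.}
A \emph{history} is a sequence $h=((x_1,U_1),\dots,(x_t,U_t))$ with $x_i\in\{0,1\}$, $U_i\in[0,1]$ and $t=|h|\le n$. For $a\in[0,1]$, write $a[1]=a$ and $a[0]=1-a$. The \emph{cuts} of a history are defined by induction on time. Every time is a $0$-cut, and times $0$ and $n$ are $\ell$-cuts for all $\ell$. For $\ell,t\ge1$, let $i$ be the last $\ell$-cut strictly before $t$, and put
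\[
z_{\ell,t}=\log\frac{p_\ell(w_t)[x_t]}{p_{\ell-1}(w_t)[x_t]},\qquad \Lambda_{\ell,t}=z_{\ell,i+1}+\dots+z_{\ell,t}.
\]
Step $t$ is \emph{$\ell$-marked} if $U_t<q_\ell(w_t)$. It is an \emph{$\ell$-overflow} if it is not $\ell$-marked and $|\Lambda_{\ell,t}|>\eta/2$. A time $0<t<n$ is an $\ell$-cut if, for some $k\ge\ell$, step $t$ is $k$-marked or is a $k$-overflow. In particular, every $\ell$-cut is an $(\ell-1)$-cut.

\begin{algorithm}[ht]
\caption{Replicable Tree Sampling (Theorem~\ref{thm:sampler})}
\label{alg:sampler}
\begin{algorithmic}[1]
\State \texttt{Input: depth $n$, reference $v$, error $\delta$, query access to $p$}
\State $h\gets\emptyset$
\While{$|h|<n$} $h\gets\texttt{Block}(L,h)$ \EndWhile
\State \textbf{return} the path of $h$
\Statex
\Function{\texttt{Block}}{$\ell,h$}
\If{$\ell=0$}
  \State Query $p$ at the node $w$ formed by the bits of $h$, and draw $V,U\sim\Uni[0,1]$
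  \State \textbf{return} $h$ extended by $(\one\{V<p_0(w)\},U)$ \label{line:create}
\EndIf
\Loop
  \State $g\gets\texttt{Block}(\ell-1,h)$
  \While{$|g|$ is not an $\ell$-cut of $g$} $g\gets\texttt{Block}(\ell-1,g)$ \EndWhile
  \State Draw $V\sim\Uni[0,1]$
  \If{$V<\exp(\Lambda_{\ell,|g|}-\eta)$} \textbf{return} $g$ \label{line:test} \EndIf
\EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:sampler}
Algorithm~\ref{alg:sampler} has the following properties, with $\Gamma=O(\log^5(2n/\delta))$.
\begin{enumerate}[label=(\roman*)]
\item Its output has law $P$, and every node on the output path has been queried.
\item A node $w$ is queried only after its ancestors, and at most $8P(w)$ times in expectation.
\item Let $p'$ be another drift, $D=|p-p'|$ and $\bar u=\max\{|p-v|,|p'-v|\}$. With shared randomness, the runs on $p$ and $p'$ make the same sequence of queries and return the same path, except with probability at most
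\[
2\delta+\Gamma\big(\|D\|_2+\|D\|_\infty\|\bar u\|_1\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sampler}. The coupling of Warm-up I would give $\|D\|_1$ in (iii), which can be as large as $n\|D\|_\infty$. The theorem replaces the depth $n$ by $\|\bar u\|_1$, which for $v=\mu^\star$ is essentially the regret. The reason is a cancellation at each level. Up to logarithms, level $\ell$ has about $\tau_\ell\|\bar u\|_1$ blocks, and only about $\|\bar u\|_1/\tau_\ell$ steps affect its likelihood ratios. The chance of disagreement is governed by the geometric mean of these two numbers, in which $\tau_\ell$ does not appear. No step ever has to be assigned to a scale.

\section{Making Any Bandit Algorithm Replicable}
\label{sec:reduction}

Algorithm~\ref{alg:main} works in \emph{stages}. Stage $N$ simulates the first $N$ steps of $\A$, using as reference the average reward of the path found in the previous stage. Within a stage, it makes \emph{attempts} at finer and finer resolutions $\gamma$ until one succeeds. An attempt spends $\wt O(1/(\gamma\rho)^2)$ pulls on a typical node, and it ignores deviations from $v$ smaller than $\gamma$.

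The attempt must stop when its resolution is inadequate, and it must do so at the same node in both executions. For this purpose each node gets a random threshold, distributed so that a node with deviation $d=|\mu(w)-v|$ raises an \emph{alarm} with probability close to
\[
\psi(d)=\kappa\,d\min\{d,\gamma\},
\]
where $\kappa$ is polylogarithmic. The linear part of $\psi$ stops the attempt before the bound in Theorem~\ref{thm:sampler}(iii) becomes large. The quadratic part stops it before the ignored deviations distort the behavior of $\A$. Thresholds below $\gamma$ require extra pulls, but they are rare.

\begin{algorithm}[ht]
\caption{Replicable Simulation of an Arbitrary Bandit Algorithm (Theorem~\ref{thm:main})}
\label{alg:main}
\begin{algorithmic}[1]
\State \texttt{Input: algorithm $\A$, horizon $T$, replicability $\rho$} \Comment{halt as soon as $T$ pulls are made}
\State $\lambda\gets\lceil10\log(2T/\rho)\rceil$, $\kappa\gets128\lambda^3$, $\sigma\gets c\rho/\lambda^7$ \Comment{$c$ is a small absolute constant}
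\State $m_0\gets\lceil\lambda\kappa^2/\sigma^2\rceil$, $v\gets1/2$
\For{$N=1,2,4,\dots$} \Comment{stage}
  \For{$k=0,1,2,\dots$, until a path is returned} \Comment{attempt}
    \State $\gamma\gets2^{-k}/\kappa$, $m_k\gets4^km_0$, $n\gets\min\{N,\lceil T/m_k\rceil\}$; draw a fresh seed for $\A$
    \State Run Algorithm~\ref{alg:sampler} with $(n,v,e^{-\lambda})$, computing each $p(w)$ once by $\texttt{Answer}(w)$ and storing it
  \EndFor
  \State Pull the action of each node on the returned path $m_0$ times; let $\bar y$ be the rescaled average \label{line:replay}
  \State Round $\bar y$ to the nearest point of a uniformly shifted grid of spacing $1/(\kappa\sqrt N)$
  \State Let $v$ be the result, clipped to $[\frac14,\frac34]$
\EndFor
\Statex
\Function{\texttt{Answer}}{$w$}
  \State Draw $Z(w)\sim\Uni(0,1]$ and set $s(w)\gets\psi^{-1}(Z(w))$, where $\psi(x)=\kappa x\min\{x,\gamma\}$
  \State Pull $a(w)$ for $m(w)=\lceil m_k\max\{1,(\gamma/s(w))^2\}\rceil$ rounds; let $y(w)$ be the rescaled average
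  \If{$|y(w)-v|>s(w)$} raise an alarm and abort the attempt \EndIf
  \State \textbf{return} $\Pi_\gamma(y(w))$
\EndFunction
\end{algorithmic}
\end{algorithm}

All random draws of the algorithm come from the shared seed. Every attempt and every grid has its own independent part of the seed, and within an attempt so does every variable $Z(w)$. Our main result follows.

\begin{theorem}
\label{thm:main}
Let $T\in\mathbb N$, $\rho\in(0,1]$, and let $\A$ be any bandit algorithm. Algorithm~\ref{alg:main} is $\rho$-replicable in every environment. In an environment with mean $f$, and for every profile $(\eps,B,\beta)$ of $\A$ at $f$, its expected regret satisfies
\[
\E[R_T]\le C\left(\lambda^2(\eps+\beta)\,T+\lambda^{22}\,\frac{B^3}{\rho^2}\right),
\]
where $\lambda=\lceil10\log(2T/\rho)\rceil$ and $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We have not tried to optimize the logarithms. The profile is not an input, so the bound holds for the best profile of each instance.

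Say that a class $\calF$ has \emph{rate $\alpha$} if, for every $T$, some algorithm has the following guarantee in all environments with mean in $\calF$: with probability at least $1-1/T$, we have $R_n\le n^\alpha\,\polylog(T)$ for all $n\le T$.

\begin{corollary}
\label{cor:rate}
Let $\alpha\in(0,1)$. Suppose that $\calF$ has rate $\alpha$, or that $\alpha\ge1/2$ and the minimax expected regret of $\calF$ is at most $T^\alpha\,\polylog(T)$ for all $T$. Then, for all $T$ and $\rho$, there is a $\rho$-replicable algorithm whose expected regret on $\calF$ is
\[
\wt O\Big(T^{\frac{3\alpha}{1+2\alpha}}\,\rho^{-\frac{2(1-\alpha)}{1+2\alpha}}\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. As an illustration, the zooming algorithm for Lipschitz bandits \cite{KSU} has regret exponent $(z+1)/(z+2)$ on instances of zooming dimension $z$. The reduction makes it replicable with exponent $(3z+3)/(3z+4)$, in any ambient dimension and without knowing $z$.

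\begin{remark}
The reduction executes at most $T$ steps of $\A$, each resumed from a saved state. By Theorem~\ref{thm:sampler}(ii), it performs $\wt O(T)$ further arithmetic operations in expectation. The variables $Z(w)$ can be read from a shared list in the order in which new nodes are queried. This does not change the joint law of two executions up to their first different query.
\end{remark}

\section{A Matching Lower Bound}
\label{sec:lower}

The hard class is a chain of locks. The combination of each lock must be read from noisy coins, which become accessible only after the previous locks are open. Several combinations may work, so the two executions have a choice to agree on at every lock.

\subsection{The Lock Class}

Fix positive integers $b_1\le b_2\le\cdots$ and gaps $\frac14\ge g_0\ge g_1\ge\cdots$ with limit $0$. An instance is a sequence $\theta=(\theta_1,\theta_2,\dots)$ with $\theta_j\in[0,1]^{b_j}$. A \emph{key} $k_j\in\{0,1\}^{b_j}$ \emph{fits} if $\|k_j-\theta_j\|_\infty\le\frac23$.

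An action of \emph{level} $j\ge0$ is a tuple $(k_1,\dots,k_j;i)$ with $0\le i\le b_{j+1}$. It is an \emph{exit} if $i=0$ and a \emph{probe} otherwise. It is \emph{open} if all its keys fit. The mean rewards are
\[
f_\theta(k_1,\dots,k_j;i)=
\begin{cases}
\frac34-g_j&\text{for an open exit,}\\
\frac14+\frac14\theta_{j+1,i}&\text{for an open probe,}\\
\frac14&\text{otherwise.}
\end{cases}
\]
A fitting key always exists, so $f_\theta^\star=\frac34$. The \emph{lock class} consists of all the functions $f_\theta$.

Without replicability, locks are cheap. Given fitting keys $k_1,\dots,k_{j-1}$, estimate each coordinate of $\theta_j$ within $\frac16$ using $O(\log T)$ pulls, and round it to $\{0,1\}$. The resulting key fits. With probability at least $1-1/T$ all estimates made in $T$ rounds are this accurate, and lock $j$ then costs regret $O(b_j\log T)$.

\subsection{The Cost of Opening Locks Replicably}

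\begin{proposition}
\label{prop:lock}
Let $0<\rho\le\frac14$, and let $H\ge300$ be an integer with $(3/2)^{b_H}\ge TH/\rho$. Every algorithm that is $\rho$-replicable in all Bernoulli environments of the lock class has, in one of them,
\[
\E[R_T]\ge c'\min\left\{Tg_{2H-1},\ \frac{H^3}{b_{2H}^2\,\rho^2}\right\},
\]
where $c'>0$ is an absolute constant.
\end{proposition}

The condition on $b_H$ rules out guessing a key. We show that opening a lock with $M$ pulls creates a chance of about $1/\sqrt M$ that the executions diverge, and that they do so \emph{before} anything is learned about the next lock. These chances add up over $H$ locks, which forces $M\gtrsim H^2/\rho^2$. Suitable choices of $(b_j)$ and $(g_j)$ then give the following theorem. Both results are proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
The following lower bounds on the worst-case expected regret hold for every algorithm that is $\rho$-replicable in the Bernoulli environments of the class.
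\begin{enumerate}[label=(\alph*)]
\item For all $\rho\le\frac14$ and all integers $300\le B\le T$, there is a class on which some algorithm has profile $(0,\wt O(B),1/T)$ at every $f$, while the replicable regret is $\wt\Omega(\min\{T,B^3/\rho^2\})$.
\item For every $\alpha\in(0,1)$ there is a single class $\calF_\alpha$ of rate $\alpha$ such that, for all $\rho\le\frac14$ and $T\ge\rho^{-4}$, the replicable regret is
\[
\wt\Omega\Big(T^{\frac{3\alpha}{1+2\alpha}}\,\rho^{-\frac{2(1-\alpha)}{1+2\alpha}}\Big).
\]
\end{enumerate}
\end{theorem}

The term $\eps T$ in Theorem~\ref{thm:main} is needed even without replicability. If one unknown arm among infinitely many is better than the others by $\eps$, then every algorithm has profile $(\eps,1,0)$ and worst-case regret $\eps T$.

\section{Conclusion and Future Directions}

Every stochastic bandit algorithm can be made replicable without any knowledge of the reward model. In the worst case this changes the regret exponent from $\alpha$ to exactly $3\alpha/(1+2\alpha)$. So the preservation of logarithmic regret found in \cite{EKK} holds, up to further logarithms, for all bandit problems, whereas the preservation of $\sqrt T$ regret depends on the model.

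Our hard classes are built for the purpose, and we do not determine the replicable exponents of particular nonparametric classes such as kernel bandits. The logarithmic factors of the reduction are far too large for practical use. Finally, our argument relies on the reward being the only feedback, since this is why small regret makes the observations predictable. It would be interesting to find the corresponding law for reinforcement learning.

\newpage
\appendix

\section{The Proof of Theorem~\ref{thm:sampler}}
\label{app:sampler}

We begin with an estimate for a single bit.

\begin{lemma}
\label{lem:bit}
Let $p,a,a'\in[\frac14,\frac34]$ with $|a-p|,|a'-p|\le d$. Let $x\sim\Ber(p)$ and $z=\log(a[x]/a'[x])$. Then $|z|\le4|a-a'|$ and $|\E z|\le6d|a-a'|$. If also $|a-a'|\le d$, then $\E e^{\zeta z}\le e^{16\zeta^2d^2}$ whenever $|\zeta|\ge1$.
\end{lemma}

\begin{proof}
The logarithm is $4$-Lipschitz on $[\frac14,\frac34]$. The derivative of $r\mapsto\E\log r[x]$ is $(p-r)/(r(1-r))$, which is at most $6d$ in absolute value between $a$ and $a'$. Finally, Hoeffding's lemma gives $\log\E e^{\zeta z}\le6|\zeta|d^2+\zeta^2(8d)^2/8$.
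\end{proof}

Let $P_\ell$ be the law on histories under which $x_t\sim\Ber(p_\ell(w_t))$ and $U_t$ is an independent uniform variable. We also write $P$ for $P_L$, and $h_t$ for the first $t$ steps of a history. Cuts are determined by the history, so the successive $\ell$-cuts are bounded stopping times.

\paragraph{Step 1: The Output Law.}
The numbers $p(w)$, $p_\ell(w)$ and $p_{\ell-1}(w)$ lie within $\min\{u(w),\tau_{\ell-1}\}$ of one another. Hence $|z_{\ell,t}|\le4\tau_0\le\eta/2$. If $t-1$ is not an $\ell$-cut, then $|\Lambda_{\ell,t-1}|\le\eta/2$. Therefore we always have
\begin{equation}
\label{eq:bounded}
|\Lambda_{\ell,t}|\le\eta .
\end{equation}
We claim that if $h$ ends at an $\ell$-cut, then $\texttt{Block}(\ell,h)$ continues $h$ according to $P_\ell$ up to the next $\ell$-cut. This is clear for $\ell=0$. For $\ell\ge1$, the induction hypothesis shows that each proposal $g$ continues $h$ according to $P_{\ell-1}$ up to the next $\ell$-cut. The density of $P_\ell$ with respect to $P_{\ell-1}$ on such continuations is $\exp(\Lambda_{\ell,|g|})$. By \eqref{eq:bounded}, line~\ref{line:test} is exact rejection sampling, and each proposal is accepted with probability $e^{-\eta}$. This proves the claim. Since each step of a history is produced by a query, (i) follows.

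\paragraph{Step 2: The Cost of Rejections.}
Say that a history is \emph{created} whenever it is returned in line~\ref{line:create}. For every function $c\ge0$ on histories, we show that
\begin{equation}
\label{eq:cost}
\E\sum_{g\text{ created}}c(g)\ \le\ 8\,\E_P\sum_{t=1}^nc(h_t).
\end{equation}
For a continuation of $h$, let $C_\ell$ be the sum of $c(h_t)$ from $t=|h|+1$ through the next $\ell$-cut. We prove by induction that the expected cost of the histories created by $\texttt{Block}(\ell,h)$ is at most $e^{2\eta\ell}\E_{P_\ell}[C_\ell\mid h]$. Equality holds for $\ell=0$. For $\ell\ge1$, the induction hypothesis, Step 1 and the tower rule bound the expected cost of one proposal by
\[
e^{2\eta(\ell-1)}\E_{P_{\ell-1}}[C_\ell\mid h]\le e^{2\eta(\ell-1)}e^{\eta}\,\E_{P_\ell}[C_\ell\mid h],
\]
where the inequality uses \eqref{eq:bounded}. The proposals are i.i.d.\ and their expected number is $e^\eta$, so Wald's identity completes the induction. Summing over the calls at level $L$ gives \eqref{eq:cost}, since $e^{2\eta L}=e^2<8$.

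Taking $c$ to be the indicator that the last step was made at $w$ gives the bound in (ii). The statement about ancestors is immediate from the algorithm.

\paragraph{Step 3: Overflows Are Rare.}
Since $q_\ell=16\omega^2\min\{u,\tau_{\ell-1}\}^2$, Lemma~\ref{lem:bit} gives
\[
\E_P\big[e^{\pm\omega z_{\ell,t}}\,\one\{t\text{ is not $\ell$-marked}\}\ \big|\ h_{t-1}\big]\le e^{q_\ell(w_t)}(1-q_\ell(w_t))\le1 .
\]
Fix $\ell$ and $i<t$. By Markov's inequality, the $P$-probability that none of the steps $i+1,\dots,t$ is $\ell$-marked and $|z_{\ell,i+1}+\dots+z_{\ell,t}|>\eta/2$ is at most $2e^{-\omega\eta/2}=\delta/(8Ln^2)$. Every overflow yields such an event. So the expected number of overflows under $P$ is at most $\delta/8$. By \eqref{eq:cost}, a run creates a history with an overflow with probability at most $\delta$.

\paragraph{Step 4: Stability.}
Use primes for quantities computed from $p'$. Apart from checking for overflows, the run on $p$ makes three kinds of comparisons: it draws bits, it checks marks, and it tests proposals. Say that a comparison \emph{flips} if its outcome would change when $p$ is replaced by $p'$, keeping the history, the positions of the cuts and the uniform variable fixed.

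If neither run has an overflow and no comparison of the run on $p$ flips, then the two runs coincide, by induction on the comparisons. By Step 3, it remains to bound the expected number of flips.

A bit drawn at $w$ flips with probability $|p_0-p_0'|\le D\,\one\{\bar u>\tau_0\}\le D\bar u/\tau_0$. An $\ell$-mark flips with probability $|q_\ell-q'_\ell|\le2D\bar u/\tau_0^2$. By (ii), these two kinds contribute $O(L/\tau_0^2)\|D\|_\infty\|\bar u\|_1$ in total.

Now fix $\ell\ge1$. Call the steps between two consecutive $\ell$-cuts a \emph{block}, and let $\xi_t=z_{\ell,t}-z'_{\ell,t}$. Since $r\mapsto\min\{1,e^r\}$ is $1$-Lipschitz, the test of a block $I$ flips with probability at most $|\sum_{t\in I}\xi_t|$. A test is always applied to the most recently created history, and at most once per level for each creation. By \eqref{eq:cost}, the tests at level $\ell$ therefore contribute at most
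\[
8\,\E_P\sum_{\text{blocks }I}\Big|\sum_{t\in I}\xi_t\Big| .
\]
If $\bar u(w_t)\le\tau_\ell$, then $p_\ell,p_{\ell-1},p'_\ell,p'_{\ell-1}$ all equal $v$ at $w_t$, and $\xi_t=0$. In general, these four numbers lie within $2\bar u(w_t)$ of $p(w_t)$. Applying Lemma~\ref{lem:bit} to the pairs $(p_\ell,p'_\ell)$ and $(p_{\ell-1},p'_{\ell-1})$ gives
\[
|\xi_t|\le8D(w_t)\one\{\bar u(w_t)>\tau_\ell\},\qquad \big|\E_P[\xi_t\mid h_{t-1}]\big|\le24D(w_t)\bar u(w_t).
\]
Let $M_I=\sum_{t\in I}(\xi_t-\E_P[\xi_t\mid h_{t-1}])$ and $W_\ell=\|D\one\{\bar u>\tau_\ell\}\|_2^2$. Blocks are delimited by stopping times, so the orthogonality of martingale increments gives $\E_P\sum_IM_I^2\le64W_\ell$. Each block ends at time $n$, at an overflow, or at an $\ell$-marked step. Hence the expected number of blocks is at most $2+\|q_\ell\|_1$. By Cauchy--Schwarz,
\[
\E_P\sum_I\Big|\sum_{t\in I}\xi_t\Big|\le24\|D\|_\infty\|\bar u\|_1+8\sqrt{(2+\|q_\ell\|_1)W_\ell}.
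\]
We always have $W_\ell\le\|D\|_2^2$. For $\ell=L$ we have $\|q_L\|_1\le n4^{-(L-1)}\le1$. For $\ell<L$,
\[
\|q_\ell\|_1W_\ell\le\frac{\tau_{\ell-1}\|\bar u\|_1}{\tau_0^2}\cdot\frac{\|D\|_\infty^2\|\bar u\|_1}{\tau_\ell}=\frac{2\|D\|_\infty^2\|\bar u\|_1^2}{\tau_0^2}.
\]
Summing over $\ell$ proves (iii) with $\Gamma=O(L/\tau_0^2)=O(L\omega^2)$. \qed

\section{The Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Preliminaries}

Attempt $k$ makes at least $m_k\ge4^k$ pulls, and a successful attempt makes at least $nm_k$ pulls. In particular, line~\ref{line:replay} is reached before the horizon only if $n=N$ and $Nm_0<T$. So at most $\lambda$ stages are started, each with at most $\lambda$ attempts. In the analysis, we let an attempt that has started run to its end. We take $c\le1/5$, so that $\sigma\le1/5$.

\paragraph{Accurate Estimates.}
Rescaled rewards are $\frac12$-subgaussian, and $m(w)\ge\lambda/(\sigma\min\{s(w),\gamma\})^2$. Let $\bar\mu$ be the average of $\mu$ on the path used in line~\ref{line:replay}. Given everything that precedes its pulls, each estimate satisfies the corresponding bound in
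\begin{equation}
\label{eq:accurate}
|y(w)-\mu(w)|\le\sigma\min\{s(w),\gamma\},\qquad |\bar y-\bar\mu|\le\frac{\sigma}{\kappa\sqrt N}
\end{equation}
except with probability $2e^{-2\lambda}$. We analyze the \emph{corrected execution}, in which each estimate is projected onto the interval given by \eqref{eq:accurate}. At most $T$ estimates are started in $T$ rounds. So during these rounds the corrected execution differs from the real one with probability at most $2Te^{-2\lambda}$.

\paragraph{One Attempt.}
Fix the parameters of an attempt, its reference $v$, and the seed of $\A$. Put $d(w)=|\mu(w)-v|\le\frac12$. We may draw the \emph{labels} $(s(w),y(w))$ of all nodes in advance. They are independent across nodes, and independent of the randomness of Algorithm~\ref{alg:sampler}.

A node is \emph{alarming} if $|y(w)-v|>s(w)$, and it is \emph{live} if none of its ancestors is alarming. Given the labels, the attempt is the run of Algorithm~\ref{alg:sampler} on the drift $\Pi_\gamma(y(\cdot))$, stopped at the first query to an alarming node. It queries only live nodes.

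By \eqref{eq:accurate}, the interval $[y-\gamma,y+\gamma]$ contains $\mu$. Therefore, at every node,
\begin{equation}
\label{eq:shrink}
\Pi_\gamma(y)\text{ lies between $v$ and $\mu$},\qquad |\Pi_\gamma(y)-\mu|\le\min\{d,2\gamma\},\qquad \Pi_\gamma(y)=v\ \text{ if }d\le\gamma/2 .
\end{equation}
We have $\Pr[s(w)\le x]=\psi(x)$ for $x\le1$, because $\kappa\gamma\le1$. Also $\psi(rx)\le r^2\psi(x)$ for $r\ge1$.

We will repeatedly apply Theorem~\ref{thm:sampler} given the labels and then average over them. When doing so, we use that $P(w)$ and the liveness of $w$ depend only on the labels of the ancestors of $w$. They are thus independent of $s(w)$.

\subsection{Replicability}

Define the \emph{ideal execution} by replacing every $y(w)$ by $\mu(w)$ and every $\bar y$ by $\bar\mu$. In a fixed environment, it is a function of the seed alone. It suffices to show that a real execution differs from it with probability at most $\rho/2$.

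\begin{lemma}
\label{lem:couple}
Started with the same parameters and the same reference, a corrected attempt and an ideal attempt make the same queries and pulls and have the same outcome, except with probability $2e^{-\lambda}+(\Gamma+40)\sigma$.
\end{lemma}

\begin{proof}
In this proof, liveness refers to the ideal alarms, which occur when $d(w)>s(w)$. Define two drifts by $p=\Pi_\gamma(\mu)$ and $p'=\Pi_\gamma(y)$ at live nodes, and $p=p'=v$ elsewhere. A path contains at most one live node with an ideal alarm, and $w$ has an ideal alarm with probability $\psi(d(w))$. Hence
\begin{equation}
\label{eq:budget}
\E\sum_{w\text{ live}}P(w)\,\psi(d(w))\le1 .
\end{equation}

By \eqref{eq:shrink}, $D$ and $\bar u$ vanish except at live nodes with $d>\gamma/2$. At those nodes,
\[
D\le\sigma\gamma,\qquad \bar u\le d,\qquad \psi(d)\ge\kappa\gamma d/2\ge\kappa\gamma^2/4 .
\]
So $D^2\le4\sigma^2\psi(d)/\kappa$ and $\|D\|_\infty\bar u\le2\sigma\psi(d)/\kappa$. By \eqref{eq:budget} and Jensen's inequality,
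\[
\E\big[\|D\|_2+\|D\|_\infty\|\bar u\|_1\big]\le2\sigma/\sqrt\kappa+2\sigma/\kappa\le\sigma .
\]
By Theorem~\ref{thm:sampler}(iii), the runs on $p$ and $p'$ differ with probability at most $2e^{-\lambda}+\Gamma\sigma$.

By \eqref{eq:accurate}, the corrected and ideal alarms at $w$ can differ only if $|d(w)-s(w)|\le\sigma s(w)$. Call such a node \emph{borderline}. This has probability
\[
\psi\Big(\frac{d}{1-\sigma}\Big)-\psi\Big(\frac{d}{1+\sigma}\Big)\le\big((1-\sigma)^{-2}-(1+\sigma)^{-2}\big)\psi(d)\le5\sigma\psi(d).
\]
By Theorem~\ref{thm:sampler}(ii) and \eqref{eq:budget}, the run on $p$ queries a live borderline node with probability at most $40\sigma$.

Outside these two events, both attempts follow the common run on $p$ and $p'$. They abort at the same node or return the same path. The number of pulls at each node depends only on the seed.
\end{proof}

If two stages return the same path, then by \eqref{eq:accurate} the shifted grid rounds $\bar y$ and $\bar\mu$ differently with probability at most $\sigma$. Each attempt uses fresh randomness, so we may take a union bound over the place of the first difference. The real and ideal executions differ with probability at most
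\[
2Te^{-2\lambda}+\lambda^2\big(2e^{-\lambda}+(\Gamma+40)\sigma\big)+\lambda\sigma .
\]
The terms without $\sigma$ sum to at most $\rho/4$. Since $n\le T$, we have $\Gamma=O(\lambda^5)$, so the other terms sum to at most $\rho/4$ when $c$ is small enough. This proves replicability, with no assumption on $\A$ or $f$.

\subsection{Regret}

Fix a profile $(\eps,B,\beta)$ of $\A$ at $f$. We may assume that $\eps\le1$. From now on we consider the corrected execution, with drift $p=\Pi_\gamma(y)$ at all nodes.

Let $\Delta(w)=f^\star-f(a(w))$. A node $w_t$ with ancestors $w_1,\dots,w_{t-1}$ is \emph{good} if $\sum_{i\le j}\Delta(w_i)\le\eps j+B$ for all $j\le t$, and \emph{bad} otherwise. This does not depend on the labels. The good nodes of a path form an initial segment of it.

\begin{lemma}[Faithfulness]
\label{lem:faithful}
For any reference $v$, an attempt queries a bad node with probability at most $30(\beta+e^{-\lambda})$.
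\end{lemma}

\begin{proof}
Let $G$ be the set of bad nodes whose ancestors are all good. If the attempt queries a bad node, then it queries a live node of $G$. By Theorem~\ref{thm:sampler}(ii), this has probability at most $8\,\E\sum_{w\in G\text{ live}}P(w)$. The expectation is the probability, over the seed of $\A$, the labels and a path drawn from $P$, that the path meets a live node of $G$.

Call $w_t$ \emph{distorted} if $\sum_{i<t}\psi(d(w_i))>4\lambda$. By \eqref{eq:accurate}, a node is alarming whenever $s(w)<d(w)/2$, which has probability at least $\psi(d(w))/4$. If we reveal the labels along the path, then
\[
\one\{w_t\text{ is live}\}\,\exp\Big(\tfrac14\sum_{i<t}\psi(d(w_i))\Big)
\]
is a nonnegative supermartingale starting at $1$. By the maximal inequality, the path meets a live distorted node with probability at most $e^{-\lambda}$.

Now fix the seed of $\A$ and the labels, and let $Q$ be the law of the path under the true drift $\mu$. By \eqref{eq:shrink}, $(p-\mu)^2\le2\psi(d)/\kappa$. So the sum of $(p-\mu)^2$ over the ancestors of an undistorted node is at most $8\lambda/\kappa=1/(16\lambda^2)$. By Lemma~\ref{lem:bit},
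\[
\Big(\frac{P(w_t)}{Q(w_t)}\Big)^{\lambda}\exp\Big(-16\lambda^2\sum_{i<t}\big(p(w_i)-\mu(w_i)\big)^2\Big)
\]
is a supermartingale under $P$. Hence the path meets an undistorted node with $P(w)>eQ(w)$ with probability at most $e^{1-\lambda}$.

The nodes of $G$ with $P(w)\le eQ(w)$ have total $P$-probability at most $e\sum_{w\in G}Q(w)$. Under $Q$, the path is a true run of $\A$ in the binary environment, of length $n\le T$. So the average of $\sum_{w\in G}Q(w)$ over the seed of $\A$ is at most $\beta$. Altogether we obtain the bound $8(e^{-\lambda}+e^{1-\lambda}+e\beta)$.
\end{proof}

\begin{lemma}[Cost of an Attempt]
\label{lem:cost}
For any reference $v$, the expected regret that attempt $k$ incurs at good nodes within the horizon is at most $24(\eps T+2m_kB)$.
\end{lemma}

\begin{proof}
If $s(w)<\gamma$, then $(\gamma/s(w))^2=\kappa\gamma^2/Z(w)\le1/(\kappa Z(w))$. For $A\ge1$ and uniform $Z$ we have $\E\min\{T,A/Z\}\le A(1+\log T)$. Therefore
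\[
\E\min\{T,m(w)\}\le m_k+1+(m_k/\kappa)(1+\log T)\le3m_k .
\]
By Theorem~\ref{thm:sampler}(ii), the regret in question is at most
\[
24m_k\,\E\sum_{w\text{ good}}P(w)\Delta(w)\le24m_k(\eps n+B).
\]
It remains to use $n\le T/m_k+1$ and $\eps\le1\le B$.
\end{proof}

Call the reference of stage $N$ \emph{accurate} if $|v-\mu^\star|\le\eps+B/N+1/(\kappa\sqrt N)$. Let $k^\star$ be the least integer $k\ge0$ with $2^k\ge10^4B$ and $m_kB\ge\eps T$. Since $k^\star-1$ violates one of these conditions,
\begin{equation}
\label{eq:kstar}
m_{k^\star}B=O(m_0B^3+\eps T).
\end{equation}

\begin{lemma}[False Alarms]
\label{lem:false}
If the reference is accurate and $k\ge k^\star$, then attempt $k$ aborts at a good node with probability at most $1/8$.
\end{lemma}

\begin{proof}
By \eqref{eq:accurate}, an alarm at $w$ requires $s(w)<2d(w)$, which has probability at most $4\psi(d(w))$. We have $d(w)\le x+x'$, where $x=\Delta(w)+\eps+B/N$ and $x'=1/(\kappa\sqrt N)$. Thus
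\[
\psi(d(w))\le\psi(2x)+\psi(2x')\le2\kappa\gamma\big(\Delta(w)+\eps+B/N\big)+\frac4{\kappa N}.
\]
Since $n\le N$ and $\eps n\le\eps T/m_k+1\le2B$, the sum of this bound over the good nodes of any path is at most $12\kappa\gamma B+4/\kappa$. By Theorem~\ref{thm:sampler}(ii), the probability in question is at most
\[
32\,(12\kappa\gamma B+4/\kappa)=384\cdot2^{-k}B+\lambda^{-3}\le1/8 .\qedhere
\]
\end{proof}

Call the execution \emph{clean} as long as it has queried no bad node. While it is clean, its references are accurate. For $N=1$ this follows from $B\ge1$. For $N\ge2$, the previous path consists of $N/2$ good nodes, so $0\le\mu^\star-\bar\mu\le\frac12(\eps+2B/N)$. Estimation and rounding add at most $(\sigma+\frac12)/(\kappa\sqrt{N/2})\le1/(\kappa\sqrt N)$, and clipping does not increase the distance to $\mu^\star$.

By Lemma~\ref{lem:false}, attempt $k$ of a given stage is started in a clean execution with probability at most $\min\{1,8^{k^\star-k}\}$. In a clean execution, line~\ref{line:replay} costs at most $m_0(\eps N+B)\le\eps T+m_0B$. By Lemma~\ref{lem:cost}, the identity $m_k=4^km_0$ and \eqref{eq:kstar}, the expected regret incurred in one stage while the execution is clean is at most
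\[
\eps T+m_0B+\sum_{k<\lambda}\min\{1,8^{k^\star-k}\}\cdot24(\eps T+2m_kB)=O(\lambda\eps T+m_0B^3).
\]
By Lemma~\ref{lem:faithful}, the execution ceases to be clean with probability at most $30\lambda^2(\beta+e^{-\lambda})$. In that case, and when the real and corrected executions differ, we bound the regret by $T$. Summing over at most $\lambda$ stages gives
\[
\E[R_T]=O\big(\lambda^2(\eps+\beta)T+\lambda m_0B^3\big).
\]
Since $m_0=O(\lambda^{21}/\rho^2)$, the theorem follows. \qed

\section{The Proof of Corollary~\ref{cor:rate}}
\label{app:cor}

To handle bounds in expectation, we use a standard confidence boosting argument.

\begin{lemma}
\label{lem:boost}
Let $n\le T$, and suppose that some algorithm has $\E[R_n]\le R$ in the binary environment of every $f\in\calF$. Then some algorithm has profile $(B/n,B,1/T)$ at every $f\in\calF$, where $B=\wt O(R+\sqrt n)$.
\end{lemma}

\begin{proof}
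Let $k=\lceil\log_2(2T^2)\rceil$ and $W=\sqrt{2n\log(4knT^2)}$. A \emph{session} runs $k$ independent copies of the given algorithm for $n$ sweeps. In each sweep every remaining copy makes one step. After the sweep we drop the copies whose total reward trails that of the best remaining copy by more than $2R+2W$.

Draw the complete runs of the copies in advance. By the inequalities of Markov and Azuma, the following holds with probability at least $1-1/T^2$: some copy has regret at most $2R$, and all partial sums of the noise of each copy are at most $W$ in absolute value. After $t$ sweeps that copy has reward at least $tf^\star-2R-W$, and no copy has more than $tf^\star+W$. So it is never dropped. Consequently any copy that survives sweep $t$ has regret at most $4R+4W$ at that time. The session therefore has regret at most $B=k(4R+4W+1)$.

The new algorithm runs one session after another. Each lasts at least $n$ rounds, so the first $t$ rounds meet at most $1+t/n$ sessions. A union bound over at most $T$ sessions completes the proof.
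\end{proof}

The claimed bound equals $T(\rho^2T)^{-(1-\alpha)/(1+2\alpha)}$, so it is trivial if $\rho^2T<1$. Otherwise let $n=\lceil(\rho^2T)^{1/(1+2\alpha)}\rceil\le T$. Under either hypothesis, some algorithm has profile $(B/n,B,1/T)$ on $\calF$ with $B=\wt O(n^\alpha)$. Under the first, this follows from $t^\alpha\le n^\alpha(1+t/n)$. Under the second, it follows from Lemma~\ref{lem:boost}. Theorem~\ref{thm:main} then gives regret $\wt O(Tn^{\alpha-1}+n^{3\alpha}/\rho^2)$, and both terms have the claimed order. \qed

\section{The Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{The Proof of Proposition~\ref{prop:lock}}

Draw all coordinates of $\theta$ independently and uniformly from $[0,1]$. Run two executions with a shared seed in the Bernoulli environment $f_\theta$. In each execution, the reward of a round is generated by comparing the mean with a fresh uniform variable. It suffices to bound from below the regret of the first execution, averaged over $\theta$. Put
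\[
b=b_{2H},\qquad M=\Big\lfloor\Big(\frac{H}{14400\,b\rho}\Big)^2\Big\rfloor .
\]

An action \emph{passes lock $j$} if its level is at least $j$ and its first $j$ keys fit. The mean of an action that does not pass lock $j$ is determined by $\theta_1,\dots,\theta_j$. Let $t_j$ be the first round in which the first execution plays an action that passes lock $j$, with $t_j=\infty$ if there is none.

\emph{Epoch $j$} consists of the rounds $t\le T$ with $t_j\le t<t_{j+1}$. It is \emph{slow} if $t_j\le T$ and either $t_{j+1}=\infty$ or the epoch contains more than $M$ pulls of open probes of level $j$. Define the events
\begin{align*}
A_j&=\{t_j\le T,\text{ and the executions play the same actions in rounds }1,\dots,t_j\},\\
F_j&=A_j\cap\{\text{the executions play different actions in some round }t\le\min\{t_{j+1},T\}\}.
\end{align*}
The events $A_j$ decrease, and $F_j\subseteq A_j\setminus A_{j+1}$. So the events $F_j$ are disjoint, and $\sum_j\Pr[F_j]\le\rho$.

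Let $\calG_j$ be generated by the seed, by $\theta_1,\dots,\theta_j$, and by the history of each execution up to its first action that passes lock $j$. We include that action but not its reward, and we include the whole history if there is no such action. These histories are functions of the seed, of $\theta_1,\dots,\theta_j$ and of the uniform variables. Hence $\theta_{j+1}$ is uniform given $\calG_j$. Moreover $A_j\in\calG_j$, and on $A_j$ the uniform variables of the rounds $t\ge t_j$ are still fresh.

\begin{lemma}[One Lock]
\label{lem:onelock}
Let $H\le j<2H$. Almost surely on $A_j$,
\[
\Pr[\text{epoch $j$ is slow}\mid\calG_j]\ge\tfrac14\qquad\text{or}\qquad\Pr[F_j\mid\calG_j]\ge8\rho/H .
\]
\end{lemma}

\begin{proof}
Condition on $\calG_j$ throughout, assume that $A_j$ holds, and write $\vartheta=\theta_{j+1}$.

Define a \emph{shadow} of the first execution from round $t_j$ on. It uses the same uniform variables, but every action of level greater than $j$ has mean $\frac14$. It stops as soon as it has chosen the action of round $T$, or has chosen an open probe of level $j$ for the $(M+1)$-st time. Let $Y$ be its sequence of actions. Call a sequence \emph{terminal} if the stopping rule applies to it. The first execution and its shadow choose the same actions up to and including round $t_{j+1}$, as long as the shadow runs.

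Let $y$ be a longest sequence that is a prefix of $Y$ with probability greater than $\frac12$. This probability includes the draw of $\vartheta$, so $y$ does not depend on $\vartheta$. Let $K$ be the event that some action of $y$ passes lock $j+1$. A fixed key fits $\vartheta$ with probability $(2/3)^{b_{j+1}}$. Hence
\[
\Pr[K]\le T(2/3)^{b_H}\le\rho/H .
\]

Suppose first that $y$ is terminal. If $Y=y$ and $K$ fails, then the first execution plays all of $y$ without passing lock $j+1$, so the epoch is slow. This has probability at least $\frac12-\rho/H\ge\frac14$.

Suppose now that $y$ is not terminal. No proper prefix of $y$ is terminal either, so $Y$ is never a prefix of $y$. Let $X$ be the shortest prefix of $Y$ that is not a prefix of $y$. It takes countably many values, none of which is a prefix of another. Each value has probability at most $\frac12$. For a value that extends $y$, this follows from the maximality of $y$. Any other value excludes the event that $y$ is a prefix of $Y$. So there is a set $\mathcal X$ of values with $\Pr[X\in\mathcal X]\in[\frac14,\frac34]$. Put
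\[
\phi(\vartheta)=\Pr[X\in\mathcal X\mid\vartheta],\qquad \iota=\Pr\big[\tfrac18<\phi(\vartheta)<\tfrac78\big].
\]
If $K$ fails, then the first execution plays $X$, and its last action occurs no later than round $\min\{t_{j+1},T\}$. Given $\theta$ and the entire second execution, $X$ still lies in $\mathcal X$ with probability $\phi(\vartheta)$. At most one value of $X$ agrees with the actions of the second execution from round $t_j$ on. Therefore
\begin{equation}
\label{eq:disagree}
\Pr[F_j]\ge\E\min\{\phi,1-\phi\}-\Pr[K]\ge\iota/8-\rho/H .
\end{equation}

It remains to show that $\iota\ge72\rho/H$. This is clear if $\iota>\frac1{16}$, because $\rho\le\frac14$ and $H\ge300$. So assume that $\iota\le\frac1{16}$. Since $\E\phi\in[\frac14,\frac34]$, each of the events $\phi\le\frac18$ and $\phi\ge\frac78$ then has probability at least $\frac1{16}$. Let $\tilde\phi$ be $\phi$ clipped to $[\frac18,\frac78]$, and let $\vartheta'$ be an independent copy of $\vartheta$. We obtain
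\[
\E|\tilde\phi(\vartheta)-\tilde\phi(\vartheta')|\ge2\cdot\tfrac1{256}\cdot\tfrac34\ge\tfrac1{200}.
\]

On the other hand, the law of the shadow depends on $\vartheta$ only through at most $M$ tosses of each of the coins $\Ber(\frac14+\frac14\vartheta_i)$. So $\phi$ is the expectation of a fixed $[0,1]$-valued function of $M$ tosses of each coin, and it is a polynomial in $\vartheta$. The Fisher information of these tosses about $\vartheta_i$ is at most $\frac1{16}\cdot\frac{16}3M$. By Cauchy--Schwarz, $|\partial_i\phi|\le\sqrt M$. Changing one coordinate at a time gives
\[
\E|\tilde\phi(\vartheta)-\tilde\phi(\vartheta')|\le\sum_{i=1}^{b_{j+1}}\E|\partial_i\tilde\phi(\vartheta)|\le b\sqrt M\,\iota\le\frac{H\iota}{14400\rho}.
\]
Hence $\iota\ge72\rho/H$, and \eqref{eq:disagree} gives the second alternative.
\end{proof}

If $t_{2H}=\infty$, then every action played has gap at least $g_{2H-1}$. So if $\Pr[t_{2H}\le T]\le\frac12$, the expected regret is at least $Tg_{2H-1}/2$.

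Otherwise $\Pr[A_j]\ge\frac12-\rho\ge\frac14$ for all $j\le2H$. Lemma~\ref{lem:onelock} then gives, for $H\le j<2H$,
\[
\tfrac14\le\Pr[A_j]\le4\Pr[\text{epoch $j$ is slow}]+\frac H{8\rho}\Pr[F_j].
\]
Summing over these $H$ values of $j$ and using $\sum_j\Pr[F_j]\le\rho$, we find that the expected number of slow epochs is at least $H/32$. At most one epoch has $t_j\le T$ and $t_{j+1}=\infty$. Every other slow epoch contains at least $M+1$ pulls of probes, each with gap at least $\frac14$. The expected regret is therefore at least
\[
\Big(\frac H{32}-1\Big)\frac{M+1}4\ge\frac H{256}\Big(\frac H{14400\,b\rho}\Big)^2 .
\]
This proves the proposition. \qed

\subsection{Choosing the Parameters}

\paragraph{Part (a).}
Take $H=B$ and $b_j=\lceil3\log(TB/\rho)\rceil$ for all $j$. Let $g_j=\frac14$ for $j<2B$ and $g_j=0$ for $j\ge2B$. The algorithm that opens $2B$ locks as in Section~\ref{sec:lower} and then plays the exit has profile $(0,\wt O(B),1/T)$. Since $3\log(3/2)>1$, Proposition~\ref{prop:lock} applies and gives the lower bound.

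\paragraph{Part (b).}
Let $\calF_\alpha$ be the lock class with
\[
b_j=\Big\lceil\frac{25}\alpha\log(j+1)\Big\rceil,\qquad g_j=\tfrac14(j+1)^{-(1-\alpha)/\alpha}.
\]
Consider the following algorithm. In phase $i=0,1,2,\dots$ it opens locks until $\lceil2^{\alpha i}\rceil$ of them are open, and then plays the corresponding exit $2^i$ times. With probability at least $1-1/T$, every phase $i$ has regret at most $2^{\alpha i}\,\polylog(T)$. Phase $i$ can start by round $n$ only if $2^i\le n$. So $R_n\le n^\alpha\,\polylog(T)$ for all $n\le T$, and $\calF_\alpha$ has rate $\alpha$.

For the lower bound, let $H=\lceil300(\rho^2T)^{\alpha/(1+2\alpha)}\rceil$. Since $T\ge\rho^{-4}$, we have $\rho^2T\ge\sqrt T$ and hence $H\ge T^{\alpha/6}$. Therefore
\[
TH/\rho\le T^{5/4}H\le H^{8.5/\alpha}\le(3/2)^{b_H},
\]
and Proposition~\ref{prop:lock} applies. Both $Tg_{2H-1}$ and $H^3/\rho^2$ are at least a constant, depending only on $\alpha$, times $T(\rho^2T)^{-(1-\alpha)/(1+2\alpha)}$. Since $b_{2H}=O(\alpha^{-1}\log T)$, the claim follows. \qed

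\end{document}
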